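# ON THE INTERCHANGE OF LIMIT AND DIFFERENTIATION IN DIRAC DELTA FAMILY METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Delta-family IPA estimator smooths the indicator in a payoff $g\mathbb 1_{\{h\ge0\}}$, differentiates along the sample path, and lets the smoothing width tend to zero. We ask when the limit of its mean is the sensitivity. We assume that the sensitivity exists at the parameter value of interest and that the paths satisfy an integrable curvature bound. For Normal and similar kernels, a wrong limit is impossible if $g$ is bounded, $h$ has a bounded density, and $\partial_\theta h$ has all exponential moments. All polynomial moments suffice if $g\,\partial_\theta h$ has one sign. Both moment conditions are sharp. The limit need not exist, however. An $L^1$-bounded approximate identity works in every model with a bounded weighted density if and only if it is asymptotically dilation invariant. The four standard families all fail, and on a class of digital payoffs the best worst-case error of the method has exact order $1/\log n$. Dividing $h$ by $\partial_\theta h$ before smoothing restores convergence under the standing assumptions alone.

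## 1 INTRODUCTION

Infinitesimal perturbation analysis (IPA) misses the contribution of a discontinuity to a sensitivity. For
$$p(\theta)=\mathbb E\big[g_\theta\mathbb 1_{\{h_\theta\ge0\}}\big],$$
Cui et al. (2024) recover this contribution by replacing the indicator with the integral of a Delta family $\delta_\varepsilon$. Their Delta-family IPA (DF-IPA) estimator at $\theta=0$ is
$$D_\varepsilon=\dot g\int_{-\infty}^{h}\delta_\varepsilon(u)\,du+g\dot h\,\delta_\varepsilon(h),$$
where $g=g_0$, $h=h_0$, and dots denote derivatives at $0$. They list four families: Normal, Lorentzian, Fourier and trigonometric. The method rests on the interchange of limit and differentiation
$$p'(0)=\lim_{\varepsilon\to0}\mathbb E[D_\varepsilon],\tag{1}$$
and one of their aims is to avoid the hard-to-check conditions usually needed for it. We ask how far this is possible, and whether the answer depends on the Delta family.

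The existing justifications require regularity near the point of interest. Cui et al. (2024) derive (1) from the formula of Liu and Hong (2011),
$$p'(0)=\mathbb E\big[\dot g\mathbb 1_{\{h\ge0\}}\big]-\partial_y\,\mathbb E\big[g\dot h\mathbb 1_{\{h\ge y\}}\big]\Big|_{y=0}.\tag{2}$$
That formula, like its predecessor in (Hong 2009), is proved under a joint continuity condition on $\partial_\theta\mathbb E[g_\theta\mathbb 1_{\{h_\theta\ge y\}}]$ in $(\theta,y)$. Wagner et al. (2024) prove convergence of smoothed gradients for a class of models with smooth input densities and diffeomorphic reparameterizations. They also observe that smoothing depends on how the payoff is represented. Peng et al. (2018) and Lakshtanov (2026) obtain unbiased estimators by using the input density and a smooth, nondegenerate dependence on the inputs.

We make no assumption on the inputs, and we require differentiability of $p$ at one point only. Table 1 summarizes the results. They have two limitations. We assume that $p'(0)$ exists and do not prove it. We also use a second-order bound on the paths where Liu and Hong (2011) use a Lipschitz bound, so the two sets of hypotheses are not nested. Remark 6 shows that a Lipschitz bound would not be enough here.

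Table 1: Results under Assumption A of Section 2.

| Smoothing | Further conditions | Mean of the estimator |
|---|---|---|
| Rescaled kernel | moment and small-ball bounds | may oscillate, but has no wrong limit |
| Asymptotically dilation invariant family | bounded weighted density | converges to $p'(0)$ |
| Smooth kernel applied to $h/\dot h$ | none | converges to $p'(0)$ |

Under Assumption A, we make three contributions.

1. For rescaled kernels, we bound the error in (1) in terms of a moment exponent and a small-ball exponent, with optimal constants. Under sharp moment conditions, (1) and (2) hold whenever their two sides exist, with no joint continuity condition.
2. We characterize the integrable Delta families for which (1) holds in every model with a bounded weighted density. We also find the minimax error of DF-IPA on a class of digital payoffs, including its leading constant.
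3. We show that a normalized DF-IPA estimator is asymptotically unbiased with no density condition and no further moment condition.

The main idea is that a DF-IPA estimator and a finite difference have almost the same integral against $d\varepsilon/\varepsilon$, as in Frullani's classical integral. The characterization in item 2 is a multiplicative analogue of the theorem of Lorentz (1948) on methods that sum all almost convergent sequences, and its proof borrows his averaging argument.

Section 2 states the results. Section 3 gives the examples that establish sharpness, and Section 4 concludes. The remaining proofs are in Appendix A.

## 2 MAIN RESULTS

We write $\mathbb E[Y;F]$ for $\mathbb E[Y\mathbb 1_F]$ and $|U|$ for the Lebesgue measure of $U$.

**Definition 1** An *integrable Delta family* is a family of bounded Borel functions $\delta_\varepsilon$ with $\sup_\varepsilon\|\delta_\varepsilon\|_1<\infty$ such that, as $\varepsilon\to0$,
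$$\int\delta_\varepsilon\to1,\qquad\int_{|x|>r}|\delta_\varepsilon|\to0\quad\text{for every }r>0.$$
A *kernel family* is one of the form $\delta_\varepsilon(x)=K(x/\varepsilon)/\varepsilon$, where $K$ is a bounded even probability density with $\int K(x)\log^+|x|\,dx<\infty$.

The Normal and Lorentzian families, parameterized by their width, are kernel families. The Fourier and trigonometric families are not integrable and are treated directly in Section 3.3.

Throughout, $g_\theta$ and $h_\theta$ are jointly measurable random functions of $\theta\in[-1,1]$.

**Assumption A**

(i) $\mathbb E|g|<\infty$, $(g_\theta-g)/\theta\to\dot g$ in $L^1$, and $\mathbb P(h=0)=0$.

(ii) $|h_\theta-h-\theta\dot h|\le R\theta^2$ for $|\theta|\le1$, where $R$ is a finite random variable,
$$\mathbb E|g\dot h|<\infty,\qquad\mathbb E\big[|g|\sqrt{R/|h|}\,\big]<\infty.$$

(iii) $p'(0)$ exists.

Put
$$W=g\dot h,\qquad m(\varepsilon)=\mathbb E[W\delta_\varepsilon(h)],\qquad J=p'(0)-\mathbb E[\dot g;h\ge0].$$
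For an integrable Delta family, the mean of the first term of $D_\varepsilon$ tends to $\mathbb E[\dot g;h\ge0]$ by dominated convergence. Thus (1) is the statement $m(\varepsilon)\to J$.

### 2.1 The Value of the Limit

The first lemma allows us to replace each path by its tangent line. Define
$$p_0(\theta)=\mathbb E[g;h_\theta\ge0],\qquad p_1(\theta)=\mathbb E[g;h+\theta\dot h\ge0].$$

**Lemma 1** Under Assumption A, $p_0'(0)=J$ and
$$\int_{-1}^1\frac{|p_0(\theta)-p_1(\theta)|}{\theta^2}\,d\theta\le2\sqrt2\,\mathbb E\big[|g|\sqrt{R/|h|}\,\big].$$

The second lemma expresses both sides of (1) through similar expectations. For a kernel $K$, let $\Psi(u)=\int_{-u}^uK$, and for $r>0$ set
$$A(r)=\mathbb E\left[\frac{W\,\Psi(|h|/r)}{2|h|}\right],\qquad B(r)=\mathbb E\left[\frac{W}{2\max(|h|,r|\dot h|)}\right].$$

**Lemma 2** Under Assumption A, every kernel family satisfies
$$A(r)=\int_r^\infty m(\varepsilon)\,\frac{d\varepsilon}{\varepsilon}.$$
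Moreover, for each $\Lambda>1$, as $r\to0$,
$$\frac{B(r)}{\log(1/r)}\to J,\qquad B(r)-B(\Lambda r)\to J\log\Lambda.$$

We compare $A$ and $B$ under two conditions, with $k>1$ and $0<\alpha\le1$:
$$\mathbb E\big[|g||\dot h|^k\big]<\infty,\tag{3}$$
$$\mathbb E\big[|g|;|h|\le r\big]\le Cr^\alpha\quad\text{for some }C\text{ and all }r>0.\tag{4}$$
Neither involves the conditional law of $\dot h$ given $h$. Let $W^\pm$ be the positive and negative parts of $W$, and put
$$M_\pm=\limsup_{\varepsilon\to0}\mathbb E[W^\pm\delta_\varepsilon(h)].$$

**Proposition 3** Let $\delta_\varepsilon$ be a kernel family. Suppose that Assumption A, (3) and (4) hold and that $M_\pm<\infty$. Then
$$\liminf_{\varepsilon\to0}m(\varepsilon)-\frac{M_+}{k}-\frac{1-\alpha}{\alpha}M_-\;\le\;J\;\le\;\limsup_{\varepsilon\to0}m(\varepsilon)+\frac{1-\alpha}{\alpha}M_++\frac{M_-}{k}.$$
Both bounds are optimal for all $k,\alpha,M_+,M_-$, even among models in which $m$ converges.

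In particular, if $W\ge0$ and $m$ has a finite limit, then
$$\alpha J\le\lim_{\varepsilon\to0}m(\varepsilon)\le\frac{k}{k-1}\,J.$$
With only a second moment of $\dot h$, the limit can be almost twice the true sensitivity of a digital option, even if $h$ has a bounded density. The next result gives conditions under which there is no such error.

**Proposition 4** Let $\delta_\varepsilon$ be a kernel family and let Assumption A hold. Suppose that one of the following holds:

(a) $M_\pm<\infty$, (3) holds for every $k$, and (4) holds for every $\alpha<1$;

(b) (4) holds with $\alpha=1$, and $\mathbb E[|g|e^{\lambda|\dot h|}]<\infty$ for every $\lambda>0$.

Then
$$\liminf_{\varepsilon\to0}\mathbb E[D_\varepsilon]\le p'(0)\le\limsup_{\varepsilon\to0}\mathbb E[D_\varepsilon].$$
Hence (1) holds whenever its limit exists.

The condition $M_\pm<\infty$ is automatic if $W$ has one sign and $m$ has a finite limit. Section 3 shows that the hypotheses are sharp in the following sense. In (a), no single $k$ and no single $\alpha<1$ suffices, and $M_\pm<\infty$ cannot be dropped. In (b), no single $\lambda$ suffices, and $\alpha=1$ cannot be replaced by all $\alpha<1$.

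Now take $K=\frac12\mathbb 1_{[-1,1]}$. If $\psi(y)=\mathbb E[W;h\ge y]$ is differentiable at $0$, then $m(\varepsilon)\to-\psi'(0)$. This gives the following form of the Liu–Hong formula.

**Corollary 5** Let Assumption A hold. Suppose either that (b) holds, or that $W$ has one sign and (3) and (4) hold for all $k$ and all $\alpha<1$. Then (2) holds whenever its right-hand side exists.

**Remark 6** The hypotheses are easy to check. Suppose that $h$ has a bounded density and that $g$, $\dot h$ and $R$ have all moments. Then $\mathbb E|h|^{-3/4}<\infty$, and Hölder's inequality gives the integrability conditions in A(ii), together with (3) and (4) for all $k$ and all $\alpha<1$. Condition (b) holds if, in addition, $g$ is bounded and $\dot h$ is Gaussian. This is the case for the delta and vega of an Asian digital option under an Ornstein–Uhlenbeck process.

Lipschitz paths cannot replace A(ii). Let $X$ be uniform on $[-1,1]$, $g_\theta=1$, and
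$$h_\theta=X+\theta+\operatorname{sgn}(\theta)\,(|\theta|-|X|/2)^+.$$
The paths are $2$-Lipschitz and $\dot h=1$, so $m(\varepsilon)\to1/2$. But $h_\theta\ge0$ exactly when $X\ge-4\theta/3$, so $p'(0)=2/3$. Here one can take $R=1/(2|X|)$, and the last expectation in A(ii) diverges only logarithmically.

### 2.2 Delta Families for Which the Limit Exists

Call a model *regular* if it satisfies Assumption A and has a bounded weighted density, meaning that for some $C$,
$$\mathbb E\big[|g|(1+\dot h^2);h\in U\big]\le C|U|\quad\text{for every Borel set }U.\tag{5}$$
For example, (5) holds if $g$, $\dot h$ and the density of $h$ are bounded.

**Proposition 7** An integrable Delta family satisfies (1) in every regular model if and only if
$$\lim_{\varepsilon\to0}\int\big|\,|a|\delta_\varepsilon(ax)-\delta_\varepsilon(x)\big|\,dx=0\quad\text{for every }a\ne0.\tag{6}$$
If (6) fails, then (1) fails in a regular model in which $g_\theta=1$, $\dot h$ takes at most two values, and both $h_\theta$ and $p(\theta)$ are affine in $\theta$.

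No kernel family satisfies (6). For such a family the integral does not depend on $\varepsilon$. If it vanished for $a=2$, then $K$ would give equal mass to all the sets $\{2^j<|x|\le2^{j+1}\}$, $j\in\mathbb Z$, which is impossible. A family that does satisfy (6) is
$$\delta_\varepsilon(x)=\frac{\mathbb 1_{\{\varepsilon<|x|<1\}}}{2|x|\log(1/\varepsilon)},$$
for which the integral is at most $2\big|\log|a|\big|/\log(1/\varepsilon)$.

The logarithmic rate cannot be avoided. Fix $\Lambda>1$, let $X$ be uniform on $[-1,1]$, and consider the regular models
$$g_\theta=1,\qquad h_\theta=v(X)(X+\theta),\qquad v:[-1,1]\to\{1,\Lambda\}\text{ Borel}.\tag{7}$$
All of them represent the same payoff $\mathbb 1_{\{X+\theta\ge0\}}$, and $p'(0)=1/2$.

**Proposition 8** Let $(h_i,\dot h_i)$, $1\le i\le n$, be independent replications of $(h,\dot h)$ in (7). As $n\to\infty$,
$$\inf_\delta\,\sup_v\left(\mathbb E\Big[\Big(\frac1n\sum_{i=1}^n\dot h_i\,\delta(h_i)-p'(0)\Big)^2\Big]\right)^{1/2}\sim\frac{\log\Lambda}{4\log n},$$
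where the infimum is over all nonrandom bounded Borel functions $\delta$.

The infimum covers every Delta family, integrable or not, and every deterministic choice of $\varepsilon$.

### 2.3 A Normalized DF-IPA Estimator

The difficulty in (7) is that a fixed width in $h$ corresponds to different widths in $\theta$ on different paths. This suggests the estimator
$$\widetilde D_\varepsilon=\dot g\,\mathbb 1_{\{h\ge0\}}+g\operatorname{sgn}(\dot h)\,\delta_\varepsilon(h/\dot h),$$
where the second term is $0$ if $\dot h=0$. It uses the same simulation output as $D_\varepsilon$.

The construction has precedents. Gradient-dependent widths are used in level set methods (Engquist et al. 2005), and predicting finite changes from one path goes back to finite perturbation analysis (Ho et al. 1983). What we add is the following guarantee.

**Proposition 9** Let $\delta_\varepsilon$ be a kernel family with $K\in C^1$ and $|K'(x)|\le C(1+|x|)^{-3}$, such as the Normal or Lorentzian family. Under Assumption A alone,
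$$\lim_{\varepsilon\to0}\mathbb E[\widetilde D_\varepsilon]=p'(0).$$
If also $\mathbb E[g^2]<\infty$, $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, then the average of $n$ independent copies of $\widetilde D_{\varepsilon_n}$ converges to $p'(0)$ in probability.

In the models (7), $\widetilde D_\varepsilon=\delta_\varepsilon(X)$ for every $v$. With a fixed kernel supported in $[-1,1]$, the sample average is unbiased and has root mean square error $O(n^{-1/2})$.

## 3 EXAMPLES

All values in this section come from closed-form calculations. Every model is affine in $\theta$ and satisfies Assumption A with $R=0$, so Proposition 9 applies to each of them.

### 3.1 Digital Payoffs with a Wrong Limit

Let $X$ be uniform on $[-1,1]$, $g_\theta=1$, $\beta>0$, and
$$h_\theta=|X|^{\beta-1}(X+\theta).$$
Then $J=1/2$, while the substitution $y=\operatorname{sgn}(x)|x|^\beta$ gives
$$m(\varepsilon)=\frac1{2\beta}\int_{-1}^1\delta_\varepsilon(y)\,dy\to\frac1{2\beta}.$$
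For the polynomial $h_\theta=X^2(X+\theta)$, the limit is one third of the sensitivity.

We have $\mathbb P(|h|\le r)=\min(1,r^{1/\beta})$ and $\dot h=|X|^{\beta-1}$. Hence (3) and (4) hold when
$$1-1/k<\beta\le1/\alpha.$$
For $\beta<1$ the density of $h$ is bounded, and for $\beta>1$ the derivative $\dot h$ is bounded. So neither a single $k$ nor a single $\alpha<1$ suffices in Proposition 4(a).

Now prescribe $M_\pm\ge0$ and choose $\beta_\pm\in(1-1/k,1/\alpha]$. With probability $1/2$, use the path above with exponent $\beta_+$ and $g_\theta=4\beta_+M_+$. Otherwise, use its negative with exponent $\beta_-$ and $g_\theta=4\beta_-M_-$. Then $\mathbb E[W^\pm\delta_\varepsilon(h)]\to M_\pm$ and
$$J-\lim_{\varepsilon\to0}m(\varepsilon)=(\beta_+-1)M_+-(\beta_--1)M_-.$$
Letting $\beta_+$ and $\beta_-$ approach opposite ends of their range proves the optimality claim in Proposition 3.

### 3.2 An Entropy Term in the Variance Gamma Model

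Let $X$ be the value at time $T=\nu/2$ of a Variance Gamma process with drift $\mu$, volatility $\sigma$ and variance rate $\nu$. Integrating the Normal density against the gamma time change, which has shape $1/2$, gives the density
$$f(x)=c\,e^{\mu x/\sigma^2}K_0\!\left(\frac{|x|\sqrt{\mu^2+2\sigma^2/\nu}}{\sigma^2}\right),\qquad c=\frac{\sqrt{2/\nu}}{\pi\sigma},$$
where $K_0$ is the modified Bessel function. Thus $f(x)=c\log(1/|x|)+c_1+o(1)$ as $x\to0$, for a constant $c_1$, and
$$F(x):=\mathbb P(X\ge-x)-\mathbb P(X\ge0)=cx\log(1/|x|)+(c+c_1)x+o(x).$$

Add a small position in an independent risk $Z$, equal to $2$ with probability $1/3$ and to $-1$ otherwise. That is, let $g_\theta=1$ and $h_\theta=X+\theta Z$. Since $\mathbb E[Z]=0$, we have $m(\varepsilon)=0$ for every family and every $\varepsilon$. The right-hand side of (2) is also $0$. However, $p(\theta)-p(0)=\mathbb E[F(\theta Z)]$, so
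$$p'(0)=-c\,\mathbb E[Z\log|Z|]=-\tfrac23c\log2.$$
For $\sigma=0.2$, $\nu=1$ and $T=1/2$, this is about $-1.04$. Here $\dot h$ is bounded and (4) holds for every $\alpha<1$. Therefore $M_\pm<\infty$ is needed in Proposition 4(a), and $\alpha=1$ is needed in Proposition 4(b).

The same effect can occur with a bounded density. Let $h$ be uniform on $(-1,1)$ and independent of $Z$, and put
$$g_\theta=1,\qquad h_\theta=h+\theta Z\log(1/|h|).$$
Again $m\equiv0$. The sign of $h_\theta$ is that of $X+\theta Z$, now with $X=h/\log(1/|h|)$. Let $y(x)$ be the inverse of the increasing map $y\mapsto y/\log(1/y)$ on $(0,1)$. Then $F(x)=\frac x2\log(1/y(|x|))$, and $y(x)\sim x\log(1/x)$ as $x\to0$. Using $\mathbb E[Z]=0$, we obtain
$$\frac{p(\theta)-p(0)}{\theta}=\frac12\mathbb E\left[Z\log\frac{y(|\theta|)}{y(|\theta Z|)}\right]\to-\frac12\mathbb E[Z\log|Z|]\ne0.$$
In this model $\mathbb E[e^{\lambda|\dot h|}]<\infty$ for $\lambda<1/2$. Rescaling $Z$ shows that no single $\lambda$ suffices in Proposition 4(b).

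### 3.3 Oscillation of the Four Standard Families

Let $X$ be uniform on $[-1,1]$, $g_\theta=1$ and $h_\theta=V(X+\theta)$, where $V\in\{1,2\}$ and
$$\mathbb P(V=2\mid X)=\tfrac12\big(1-\cos(\omega\log|X|)\big),\qquad\omega=\pi/\log2.$$
This model is regular and $p(\theta)=(1+\theta)/2$. A change of variables gives $m(\varepsilon)=\int\delta_\varepsilon\varphi$, where $\varphi$ is bounded, vanishes outside $[-2,2]$, and satisfies
$$\varphi(y)=\tfrac12\big(1+\cos(\omega\log|y|)\big),\qquad0<|y|\le1.$$
For a kernel family it follows that
$$m(\varepsilon)=\tfrac12+\tfrac12\operatorname{Re}\big(\varepsilon^{i\omega}\widehat K\big)+o(1),\qquad\widehat K=\int K(x)|x|^{i\omega}dx.\tag{8}$$

Formula (8) also holds for the Fourier family $K(x)=\sin x/(\pi x)$. In that case $\widehat K$ is a convergent improper integral, and the region $|y|>1$ contributes $o(1)$ by the Riemann–Lebesgue lemma.

The trigonometric family is $\sin(Ny)/(2\pi\sin(y/2))$ with $N=1/\varepsilon+1/2$. On $[-2,2]$ it differs from $\sin(Ny)/(\pi y)$ by $\sin(Ny)$ times a fixed bounded function. By the same lemma, it obeys the Fourier case of (8) with $1/N$ in place of $\varepsilon$.

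Table 2 lists the standard Mellin integrals. None vanishes, so the limit in (1) fails to exist for all four families in this one model.

Table 2: Relative amplitude of the oscillation of the DF-IPA mean, with $z=\pi\omega/2$.

| Family | Modulus of $\widehat K$ | Value |
|---|---|---|
| Normal | $(\cosh z)^{-1/2}$ | 0.040 |
| Lorentzian | $(\cosh z)^{-1}$ | 0.0016 |
| Fourier and trigonometric | $(z^{-1}\tanh z)^{1/2}$ | 0.375 |

## 4 CONCLUSION

Under Assumption A, the interchange behind DF-IPA involves two separate questions. For kernel families, the correctness of an existing limit follows from moment and small-ball bounds, and these bounds are sharp. The existence of the limit in every regular model is a property of the family, and among integrable families it is equivalent to asymptotic dilation invariance. Normalizing by the pathwise derivative removes both difficulties.

We have treated first derivatives and one smoothed indicator. Second-order Greeks, products of separately smoothed indicators, and data-dependent choices of $\delta$ in Proposition 8 are not covered.

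## A PROOFS

### A.1 Proof of Lemma 1

Since $h_\theta\to h\ne0$ almost surely, A(i) gives
$$\frac{p(\theta)-p_0(\theta)}{\theta}=\mathbb E\Big[\frac{g_\theta-g}{\theta};h_\theta\ge0\Big]\to\mathbb E[\dot g;h\ge0].$$
As $p(0)=p_0(0)$, it follows that $p_0'(0)=J$.

The indicators defining $p_0$ and $p_1$ can differ only if $|h+\theta\dot h|\le R\theta^2$. Substitute $u=1/\theta$, so that $d\theta/\theta^2$ becomes Lebesgue measure. The condition becomes $|hu^2+\dot hu|\le R$, that is,
$$\Big|\Big(u+\frac{\dot h}{2h}\Big)^2-b\Big|\le\rho,\qquad b=\frac{\dot h^2}{4h^2},\quad\rho=\frac R{|h|}.$$
The set of such $u$ has measure
$$2\big(\sqrt{b+\rho}-\sqrt{(b-\rho)^+}\big)\le2\sqrt{2\rho}.$$
Multiplying by $|g|$ and applying Tonelli's theorem proves the bound. ∎

### A.2 Proof of Lemma 2

Since $K$ is even,
$$\int_r^\infty K(h/\varepsilon)\,\varepsilon^{-2}d\varepsilon=\frac{\Psi(|h|/r)}{2|h|}\le\frac{\sup K}{r}.$$
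Fubini's theorem gives the formula for $A$.

For $t>0$, put $q_j(t)=(p_j(t)-p_j(-t))/(2t)$, with $t\le1$ when $j=0$. On each path with $h\neq0$, for all but at most one $t>0$,
$$\mathbb 1_{\{h+t\dot h\ge0\}}-\mathbb 1_{\{h-t\dot h\ge0\}}=\operatorname{sgn}(\dot h)\mathbb 1_{\{|h|<t|\dot h|\}}.\tag{9}$$
Multiply by $g/(2t^2)$, integrate over $t>r$, and take expectations. This gives
$$B(r)=\int_r^\infty q_1(t)\,\frac{dt}{t}.$$
The integral over $t>1$ converges absolutely. By Lemma 1, $q_0(t)\to J$ as $t\to0$ and $\int_0^1|q_0-q_1|\,dt/t<\infty$. Both limits for $B$ follow. ∎

### A.3 Proof of Proposition 3

Write $L=\log(1/r)$ and $\kappa=2\sup K$, so that $\Psi(u)\le\min(1,\kappa u)$. Define $A_\pm$ and $B_\pm$ by replacing $W$ with $W^\pm$. As in Lemma 2,
$$A_\pm(r)=\int_r^\infty\mathbb E[W^\pm\delta_\varepsilon(h)]\,\frac{d\varepsilon}{\varepsilon}.\tag{10}$$

*Upper bound for $B_\pm$.* Let $s=r^{1/\alpha}$, and fix $u$ with $\Psi(u)>0$. On $\{|h|>us\}$, the integrand of $B_\pm(r)$ is at most $1/\Psi(u)$ times that of $A_\pm(s)$. On the complement it is at most $|g|/(2r)$. By (4),
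$$B_\pm(r)\le\frac{A_\pm(r^{1/\alpha})}{\Psi(u)}+\frac{Cu^\alpha}{2}.$$
By (10), $A_\pm(r^{1/\alpha})=O(L)$. Since $\Psi(u)$ can be taken arbitrarily close to $1$, another use of (10) gives
$$B_\pm(r)\le A_\pm(r^{1/\alpha})+o(L)\le A_\pm(r)+\frac{1-\alpha}{\alpha}M_\pm L+o(L).\tag{11}$$

*Lower bound for $B_\pm$.* Let $s=r^{1-1/k}$. We have
$$\frac{\Psi(|h|/s)}{|h|}\le\frac1{\max(|h|,s/\kappa)}.$$
On $\{r|\dot h|\le s/\kappa\}$, the integrand of $A_\pm(s)$ is therefore at most that of $B_\pm(r)$. On the complement it is at most
$$\frac{\kappa|g\dot h|}{2s}\le\frac{\kappa|g\dot h|}{2s}\Big(\frac{\kappa r|\dot h|}{s}\Big)^{k-1}=\frac{\kappa^k}{2}|g||\dot h|^k.$$
By (3) and (10),
$$B_\pm(r)\ge A_\pm(r^{1-1/k})-O(1)\ge A_\pm(r)-\frac{M_\pm}{k}L-o(L).\tag{12}$$

Combining (11) and (12) yields
$$-\frac{M_+}{k}-\frac{1-\alpha}{\alpha}M_--o(1)\le\frac{B(r)-A(r)}{L}\le\frac{1-\alpha}{\alpha}M_++\frac{M_-}{k}+o(1).$$
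By Lemma 2, $B(r)/L\to J$, and every limit point of $A(r)/L$ lies between $\liminf m$ and $\limsup m$. This proves the bounds. Their optimality was shown in Section 3.1. ∎

### A.4 Proof of Proposition 4

In case (a), let $k\to\infty$ and $\alpha\to1$ in Proposition 3.

In case (b), keep the notation $L$ and $\kappa$. Fix $\lambda>0$, take $r\le e^{-1}$, and put $\ell=L/\lambda$ and $s=r\ell$. Then $|A(s)-B(r)|\le\mathbb E[Q]$, where
$$Q=\frac{|g\dot h|}{2}\left|\frac{\Psi(|h|/s)}{|h|}-\frac1{\max(|h|,r|\dot h|)}\right|.$$
We split the expectation into three parts.

On $\{|\dot h|\le\ell,\ |h|\le s\}$, we have $Q\le(\kappa+1)|g|/(2r)$. By (4), this event contributes at most $(\kappa+1)C\ell/2$.

On $\{|\dot h|\le\ell,\ |h|>s\}$, the maximum equals $|h|$, so
$$Q\le\frac{\ell|g|\,(1-\Psi(|h|/s))}{2|h|}.$$
Splitting into the sets $\{2^js<|h|\le2^{j+1}s\}$ and using (4) bounds the contribution by
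$$C\ell\sum_{j\ge0}(1-\Psi(2^j)).$$
The series converges because $K$ has a logarithmic moment.

On $\{|\dot h|>\ell\}$, we have $Q\le(\kappa+1)|g\dot h|/(2r\ell)$. Since $\lambda\ell\ge1$,
$$\frac{|\dot h|}{\ell}\le1+\lambda(|\dot h|-\ell)\le e^{\lambda(|\dot h|-\ell)}=re^{\lambda|\dot h|}.$$
This event contributes at most $(\kappa+1)\mathbb E[|g|e^{\lambda|\dot h|}]/2$.

Altogether, $|A(s)-B(r)|\le C'L/\lambda+O(1)$ as $r\to0$, where $C'$ does not depend on $\lambda$. Since $\log(1/s)\sim L$, Lemma 2 gives
$$\liminf m-C'/\lambda\le J\le\limsup m+C'/\lambda.$$
Let $\lambda\to\infty$. ∎

### A.5 Proof of Proposition 7

*Sufficiency.* By (5), the signed measure $U\mapsto\mathbb E[W;h\in U]$ has a bounded integrable density $\varphi$, and $m(\varepsilon)=\int\delta_\varepsilon\varphi$. Put
$$N(r)=\int_{|y|>r}\frac{\varphi(y)}{2|y|}\,dy=\mathbb E\Big[\frac W{2|h|};|h|>r\Big].$$
The integrands of $N(r)$ and $B(r)$ agree unless $|h|\le r$ or $r<|h|<r|\dot h|$. Hence (5) gives
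$$|N(r)-B(r)|\le\frac1{2r}\mathbb E\big[|g|;|h|\le r\big]+\frac r2\,\mathbb E\Big[\frac{|g|\dot h^2}{h^2};|h|>r\Big]\le2C.$$
For $\Lambda>1$ and $y\neq0$, define the bounded function
$$\bar\varphi(y)=\frac1{2\log\Lambda}\int_{1<|a|<\Lambda}\varphi(ay)\,\frac{da}{|a|}=\frac{N(|y|)-N(\Lambda|y|)}{\log\Lambda}.$$
By Lemma 2,
$$\limsup_{y\to0}|\bar\varphi(y)-J|\le\frac{4C}{\log\Lambda}.$$

For each $a\ne0$, condition (6) applied to $1/a$ shows that
$$\int\delta_\varepsilon(y)\varphi(ay)\,dy-m(\varepsilon)\to0.$$
This difference is bounded uniformly in $a$ and $\varepsilon$. Integrating over $a$ gives $\int\delta_\varepsilon\bar\varphi-m(\varepsilon)\to0$. By Definition 1,
$$\limsup_{\varepsilon\to0}|m(\varepsilon)-J|\le\frac{4C\sup_\varepsilon\|\delta_\varepsilon\|_1}{\log\Lambda}.$$
Let $\Lambda\to\infty$.

*Necessity.* Suppose that (1) holds in all models of the special form described in the statement. The maps $\delta\mapsto|a|\delta(a\,\cdot)$ form a group of isometries of $L^1$, so it suffices to prove (6) for $a>0$ and for $a=-1$. Write
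$$d_\varepsilon(x)=|a|\delta_\varepsilon(ax)-\delta_\varepsilon(x).$$
Let $U\subset[-1,1]$ be a Borel set of positive measure. In both cases we take $g_\theta=1$ and $h_\theta=V(X+\theta)$.

If $a>0$, let $X$ be uniform on $[-1,1]$, and let $V=a$ on $\{X\in U\}$ and $V=1$ otherwise. Then $p(\theta)=(1+\theta)/2$ and
$$m(\varepsilon)=\frac12\int_{-1}^1\delta_\varepsilon+\frac12\int_Ud_\varepsilon.\tag{13}$$
If $a=-1$, let $X$ be uniform on $U$ and let $V$ be an independent fair sign. Then $p\equiv1/2$ and $m(\varepsilon)=-(2|U|)^{-1}\int_Ud_\varepsilon$.

These models are regular and have the special form. In both cases, (1) therefore implies $\int_Ud_\varepsilon\to0$ for every Borel $U\subset[-1,1]$.

We now use the Vitali–Hahn–Saks theorem (Dunford and Schwartz 1958, Section III.7): if $f_j\in L^1[-1,1]$ and $\int_Uf_j$ converges for every Borel $U$, then $\sup_j\int_U|f_j|\to0$ as $|U|\to0$. Along any sequence $\varepsilon_j\to0$, it gives
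$$\lim_{r\to0}\,\sup_j\int_{|x|\le r}|d_{\varepsilon_j}|=0.$$
By Definition 1, $\int_{|x|>r}|d_{\varepsilon_j}|\to0$ for each fixed $r>0$. Hence $\|d_{\varepsilon_j}\|_1\to0$. ∎

### A.6 Proof of Proposition 8

*Lower bound.* Fix $\delta$, let $\eta$ be its worst-case root mean square error, and put $d(x)=\Lambda\delta(\Lambda x)-\delta(x)$. Apply (13) to the subsets of $[-1,1]$ on which $d>0$ and $d<0$. The two means differ by $\frac12\int_{-1}^1|d|$, and each is within $\eta$ of $1/2$. Therefore $\int_{-1}^1|d|\le4\eta$. For $0<x\le1$, it follows that
$$\int_{x<|y|\le\Lambda x}|\delta(y)|\,dy=\int_{|y|\le x}\big(\Lambda|\delta(\Lambda y)|-|\delta(y)|\big)\,dy\le4\eta.$$
Let $j_n=\lceil\log n/\log\Lambda\rceil$. Summing over $x=\Lambda^{-j}$, $1\le j\le j_n$, gives
$$\int_{1/n<|y|\le1}|\delta|\le4\eta j_n.$$

In the model $v\equiv1$, the bounds on the bias and the variance give
$$\int_{-1}^1\delta\ge1-2\eta,\qquad\frac12\int_{-1}^1\delta^2\le n\eta^2+\Big(\frac12+\eta\Big)^2.$$
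By the Cauchy–Schwarz inequality,
$$\int_{|y|\le1/n}|\delta|\le2\eta+\frac{1+2\eta}{\sqrt n}.$$
Combining these estimates, $1-2\eta\le4\eta j_n+2\eta+(1+2\eta)/\sqrt n$. Thus
$$\eta\ge\frac{1-n^{-1/2}}{4j_n+6}\sim\frac{\log\Lambda}{4\log n}.$$

*Upper bound.* Put $\varepsilon=(\log n)/n$, $L_n=\log(\sqrt\Lambda/\varepsilon)$, and
$$\delta(y)=\frac{\mathbb 1_{\{\varepsilon<|y|\le\Lambda\}}}{2|y|L_n}.$$
Then
$$\dot h\,\delta(h)=\frac{\mathbb 1_{\{v(X)|X|>\varepsilon\}}}{2|X|L_n}.$$
Its mean lies between $\log(1/\varepsilon)/(2L_n)$ and $\log(\Lambda/\varepsilon)/(2L_n)$, so the absolute bias is at most $\log\Lambda/(4L_n)$. Its second moment is at most $\Lambda/(4\varepsilon L_n^2)$. The sample average therefore has variance $O((\log n)^{-3})$, uniformly in $v$. Since $L_n\sim\log n$, this matches the lower bound. ∎

### A.7 Proof of Proposition 9

The hypothesis implies $K(x)=O(x^{-2})$ and
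$$|\delta_\varepsilon'(t)|\le\frac{C\varepsilon}{(\varepsilon+t)^3},\qquad t>0.$$
Since $\delta_\varepsilon(x)=-\int_{|x|}^\infty\delta_\varepsilon'(t)\,dt$, identity (9) and Fubini's theorem give
$$\mathbb E\big[g\operatorname{sgn}(\dot h)\delta_\varepsilon(h/\dot h)\big]=-\int_0^\infty\delta_\varepsilon'(t)\big(p_1(t)-p_1(-t)\big)\,dt.$$
The part $t>1$ is $O(\varepsilon)$. On $(0,1]$, replacing $p_1$ by $p_0$ changes the integral by at most
$$C\int_{-1}^1\frac{\varepsilon}{\varepsilon+|t|}\,\frac{|p_0(t)-p_1(t)|}{t^2}\,dt.$$
This tends to $0$ by Lemma 1 and dominated convergence. With $q_0$ as in Section A.2, what remains is
$$\int_0^{1/\varepsilon}\big(-2uK'(u)\big)\,q_0(\varepsilon u)\,du.$$
The function $-2uK'(u)$ is integrable on $(0,\infty)$, and integration by parts shows that its integral is $1$. The function $q_0$ is bounded on $(0,1]$ and tends to $J$ at $0$. The last integral therefore tends to $J$, which proves the first claim.

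For the second claim, the law of large numbers applies to $\dot g\mathbb 1_{\{h\ge0\}}$. The sample average of the other term has variance at most $(\sup K)^2\,\mathbb E[g^2]/(n\varepsilon_n^2)$, which tends to $0$. ∎
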